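# The Computational Price of Bayesian Minimax Regret over High-Dimensional $\ell_1$-Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian predictors are known to attain the minimax regret, of order $\sqrt{n\ln d}$, against smooth logarithmic losses over high-dimensional $\ell_1$-balls. We prove that no prior does so at a feasible cost. For every prior with this regret, sampling the posterior or evaluating the code length takes $\exp(n^{1/2-o(1)})$ queries to the loss, even when all losses are convex. A non-Bayesian predictor attains the same rate in polynomial time. For exchangeable priors in high dimension we determine the whole trade-off: for $1/2<\beta<2/3$, regret $n^\beta$ costs $\exp(n^{2-3\beta+o(1)})$ queries. The best such prior of polynomial cost has regret $n^{2/3+o(1)}$. The lower bounds use no complexity assumption.

## 1 Introduction

The regret of a predictor measures its worst-case excess loss over a model. For logarithmic losses $f_X(\theta)$ and the ball $\mathcal H_B=\{\theta\in\mathbb R^d:\|\theta\|_1\le B\}$, the Bayesian predictor with prior $\pi$ has regret
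$$
\sup_{X^n}\ \sup_{\theta\in\mathcal H_B}\big\{-\ln\pi[e^{-F}]-F(\theta)\big\},\qquad F=\sum_{i=1}^nf_{X_i},\tag{1}
$$
where $\pi[\cdot]$ denotes integration. The exact minimax predictor (Shtarkov, 1987) can rarely be computed. Bayesian predictors are the usual substitute, since one can hope to compute them by Monte Carlo methods.

Miyaguchi and Yamanishi (2018) carried this program into high dimension. They asked how computationally feasible predictors can achieve the minimax regret, and took the Bayesian predictors as the feasible class. Their spike-and-tails (ST) prior has regret at most
$$
(1+o(1))\,B\sqrt{2Ln\ln(d/\sqrt{Ln})}\tag{2}
$$
for all $L$-smooth models at once, when $\omega(1)=\ln(d/\sqrt n)=o(n)$. This is minimax within a factor of two. They did not bound the cost of computing the posterior.

Two questions remain. **(Q1)** *Is there any prior that attains the minimax rate and can be computed efficiently?* **(Q2)** *If not, how much regret does a given computational budget force?* We restrict attention to convex losses, so that fitting the model is easy. For fixed $B$ and $L$, and $\ln d=n^{o(1)}$, our answers are as follows.

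- **No minimax prior is feasible.** If $d/\sqrt n\to\infty$, every prior with regret of order (2) requires $\exp(n^{1/2-o(1)})$ queries to the loss. If $d\ge n$, every prior of polynomial cost has regret at least $n^{5/9-o(1)}$ (Theorem 4).
- **The trade-off is $(\text{regret})^3\times\ln(\text{cost})=n^{2+o(1)}$.** For $d=n^{\omega(1)}$ and regret between $n^{1/2}$ and $n^{2/3}$, we prove the lower bound for all exchangeable priors (Theorem 5). An explicit prior and algorithm attain it (Theorem 8).

Section 2 defines the cost of a prior. Section 3 develops the tools for bounding it below, and Section 4 applies them. Section 5 gives the matching algorithm. Section 6 discusses consequences and earlier work, and Section 7 concludes.

## 2 Query Complexity of a Prior

A model is *admissible* if every $f_X:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $\int e^{-f_X(\theta)}\nu(\mathrm dX)\le1$ for all $\theta$, where $\nu$ is a base measure. A prior is any probability measure on $\mathbb R^d$. It may depend on $n,d,L,B$ but, like the ST prior, not otherwise on the model. Let $\mathrm{REG}(\pi)$ be the supremum of (1) over admissible models.

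We rescale $\theta$ by $\sqrt{Ln}$. The cumulative loss $F$ then has a $1$-Lipschitz gradient, and the radius of the ball becomes
$$
k=B\sqrt{Ln}.
$$
We assume $k\ge2$. We write $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. The letters $c,C,C_0$ denote positive absolute constants.

An algorithm knows $\pi$ and has unlimited randomness and computation. It learns about $F$ through adaptive queries, each returning $F(\theta)$ and $\nabla F(\theta)$. Consider two tasks.

- **Sampling:** output a point whose law is within total variation $1/3$ of the posterior, which is proportional to $e^{-F}\pi$.
- **Evaluation:** with probability at least $2/3$, output the code length $-\ln\pi[e^{-F}]$ within an additive error of $1$.

The *query complexity* $N(\pi)$ is the least $N\ge1$ such that one of these tasks can be solved with $N$ queries for all admissible models and data. Our lower bounds thus apply to both tasks. Our algorithm solves both. Computing each log predictive density to accuracy $1/n$ solves the evaluation task.

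For $x\in\mathbb R^d$, define
$$
F_x(\theta)=\tfrac14|\theta|^2-\langle x,\theta\rangle,\qquad \Lambda(x)=\ln\pi[e^{-F_x}],\qquad \mu_x=e^{-F_x-\Lambda(x)}\pi .
$$
We call $x$ a *tilt*. Up to an additive constant, $F_x$ is the cumulative loss of the model $\mathcal N(\theta,2nI)$ when every observation equals $2x$. Hence
$$
\Lambda(x)\ge\langle x,\theta\rangle-\tfrac14|\theta|^2-\mathrm{REG}(\pi)\qquad\text{whenever }\|\theta\|_1\le k.\tag{3}
$$
This is the only consequence of small regret that the lower bounds use. We also need the Gibbs variational formula
$$
\ln\pi[e^g]=\max_\rho\{\rho[g]-\mathrm{KL}(\rho\|\pi)\},\tag{4}
$$
whose maximizer is $\rho\propto e^g\pi$.

## 3 Gaps in the Posterior

A prior with small regret must keep most coordinates near zero while allowing any of them to become large. We show that some tilt then leaves many coordinates undecided between two separated ranges. Such a posterior is sensitive to changes in the loss that no algorithm can find.

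### 3.1 Hiding a Well in a Convex Loss

**Lemma 1 (Hidden well).** Fix $x\in\mathbb R^d$ and $h>0$. Let $A_u$ be Borel sets indexed by a random variable $u$ with finitely many values, and let $A_u^+=\{\theta:\operatorname{dist}(\theta,A_u)<3\sqrt h\}$. Suppose that
$$
\Pr\{\mu_x(A_u)\ge100e^{-h}\}\ge\beta,\qquad \Pr\{\theta\in A_u^+\}\le\tau\quad\text{for every }\theta .
$$
Then $N(\pi)+1\ge\beta/(3\tau)$.

*Proof.* Put $q_a(\theta)=F_x(\theta)+\frac14|\theta-a|^2-h$. Let $G_u$ be the largest convex function below $F_x$ and all $q_a$ with $a\in A_u$. Then $F_x-h\le G_u\le F_x$, and $G_u=F_x-h$ on $A_u$. The convex conjugate of $G_u$ is $\max\{F_x^*,\sup_aq_a^*\}$, a supremum of $1$-strongly convex functions. Hence $\nabla G_u$ is $1$-Lipschitz.

Let $\ell$ be the tangent plane of $F_x$ at $\theta$. For all $z$,
$$
q_a(z)-\ell(z)=\tfrac14|z-\theta|^2+\tfrac14|z-a|^2-h\ge\tfrac18|\theta-a|^2-h .
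$$
So $G_u(\theta)=F_x(\theta)$ whenever $\operatorname{dist}(\theta,A_u)\ge\sqrt{8h}$. In particular, the two functions agree near every point outside $A_u^+$.

Each $G\in\{F_x,G_u\}$ comes from an admissible location model,
$$
f_X(\theta)=\tfrac1nG(\theta-X)+\ln\int e^{-(F_x(z)-h)/n}\,\mathrm dz .
$$
With all $X_i=0$, the cumulative loss is $G$ plus a constant that does not depend on $G$.

Call $u$ good if $\mu_x(A_u)\ge100e^{-h}$. For good $u$ we have $\pi[e^{-G_u}]\ge100\,\pi[e^{-F_x}]$, and so the posterior for $G_u$ gives $A_u^+$ mass at least $0.99$. Run an algorithm on $F_x$ and on $G_u$ with the same random bits. The runs agree until a query falls in $A_u^+$.

An evaluation algorithm is correct in both runs with probability at least $1/3$, and then its two outputs differ. A sampling algorithm run on $G_u$ outputs a point of $A_u^+$ with probability at least $1/3$. In either case, the run on $F_x$ queries or outputs a point of $A_u^+$ with probability at least $1/3$. That run is independent of $u$. Averaging over $u$ gives $\beta/3\le(N+1)\tau$. ∎

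### 3.2 Lemmas for Finding Hard Tilts

Given a set of coordinates $J$ and a scale $s\in(0,1]$, define
$$
\sigma_i(\theta)=\mathbf 1\{\theta_i>s\}\quad(i\in J),\qquad T(\theta)=\#\{i\in J:\ s/2<\theta_i<3s/2\},\qquad \kappa=\frac{s^2}{600}.
$$
We call $(s/2,3s/2)$ the *gap*. Let $u$ be uniform on $\{\pm1\}^J$. Given an event $E$ with $\mu_x(E)>0$, let $\mu_{x,u}$ be the probability measure proportional to $\mathbf 1_Ee^{\kappa\langle u,\sigma\rangle}\mu_x$.

**Lemma 2 (Undecided coordinates).** There is a constant $C_0$ with the following property. Suppose that $\sum_i\sigma_i\le m$ on $E$, where $m\ge2$, and that for some $\eta>0$,
$$
\mathbb E_u\Big\{\frac\kappa3\sum_{i\in J}\operatorname{Var}_{\mu_{x,u}}(\sigma_i)-4\mu_{x,u}[T]\Big\}\ge\eta m .\tag{5}
$$
If $\eta^2m\ge C_0\ln(m/\mu_x(E))$, then $\ln N(\pi)\ge\eta^2m/100$.

*Proof.* The variances sum to at most $m$, so $\eta\le\kappa/3$. Put $\beta=\eta/(4m)$. For large $C_0$ we have $\eta\ge1/m$, and hence $\beta\ge1/(4m^2)$.

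Fix all signs except $u_i$. Let $p(y)$ be the probability of $\sigma_i=1$ when $\kappa u_i$ is replaced by $y$. The derivative $p'=p(1-p)$ is the variance of $\sigma_i$, and it varies by a factor of at most $e^{2\kappa}$ on $[-\kappa,\kappa]$. Thus
$$
\mathbb E_{u_i}\,\mu_{x,u}[u_i\sigma_i]=\tfrac12\big(p(\kappa)-p(-\kappa)\big)\ge\tfrac\kappa3\,\mathbb E_{u_i}\operatorname{Var}_{\mu_{x,u}}(\sigma_i).
$$
Draw $u$ and then $\theta\sim\mu_{x,u}$. By (5), the variable $\langle u,\sigma\rangle-4T$ has mean at least $\eta m$. It never exceeds $m$, so it is at least $\eta m/2$ with probability at least $\eta/2$. Therefore there is an integer $a\in[\eta m/2,m]$ for which
$$
A_u=E\cap\{\langle u,\sigma\rangle=a,\ T\le a/4\}
$$
satisfies $\mathbb E_u\,\mu_{x,u}(A_u)\ge2\beta$. It follows that $\mu_{x,u}(A_u)\ge\beta$ with probability at least $\beta$. We verify the hypotheses of Lemma 1 with $h=4\kappa a$.

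*The set is heavy.* Let $\bar\sigma=\mu_x[\sigma\mid E]$, so that $|\bar\sigma|^2\le m$. Jensen's inequality gives
$$
\mu_x(A_u)=\mu_x(E)\,\mu_{x,u}(A_u)\,e^{-\kappa a}\,\mu_x[e^{\kappa\langle u,\sigma\rangle}\mid E]\ge\mu_x(E)\,\mu_{x,u}(A_u)\,e^{-\kappa a+\kappa\langle u,\bar\sigma\rangle}.
$$
By Hoeffding's inequality, $\Pr\{\langle u,\bar\sigma\rangle<-a\}\le e^{-\eta^2m/8}\le\beta/2$. So with probability at least $\beta/2$,
$$
\mu_x(A_u)\ge\mu_x(E)\,\beta\, e^{2\kappa a}e^{-h}\ge100e^{-h},
$$
where we used $2\kappa a\ge3\eta^2m$.

*The set is hidden.* If $\theta'\in A_u^+$, choose $\theta\in A_u$ with $|\theta-\theta'|^2<9h$. A coordinate outside the gap must move by at least $s/2$ to change its bit. Thus $\sigma(\theta)$ and $\sigma(\theta')$ differ in at most $a/4+36h/s^2\le a/2$ places. Hence $\sigma(\theta')$ has at most $2m$ ones, and $\langle u,\sigma(\theta')\rangle\ge a/2$. For fixed $\theta'$, Hoeffding's inequality bounds the probability of this by $e^{-a^2/(16m)}\le e^{-\eta^2m/64}$.

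Lemma 1 gives $N(\pi)+1\ge(\beta/6)e^{\eta^2m/64}$, which proves the claim for large $C_0$. ∎

The next lemma produces undecided coordinates without any structural assumption on the prior.

**Lemma 3 (Sparse tilts).** Let $t\ge1$, $\delta\in(0,1]$, $M\ge3$ and $\eta=2^{-33}(\delta/t)^4$. Let $z$ have i.i.d. coordinates in $[0,t]$, each nonzero with probability $p=M/d$. Suppose that
$$
\mathbb E\Lambda(z)\ge\delta t^2M,\qquad p\le\eta^2,\qquad \eta^2M\ge C_0\ln M .
$$
Then $\ln N(\pi)\ge\eta^2M/100$.

*Proof.* Let $J$ be the support of $z$. Given $z$, draw the $x_i$ independently and uniformly from $[0,2z_i]$. Take $s=\delta/(8t)$ and $E=\mathbb R^d$, and write $\mu=\mu_{x,u}$. With $\mathbb E$ averaging over $z,x,u$, define
$$
Q=\mathbb E\mu[|\theta|^2],\qquad \alpha M=\mathbb E\sum_{i\in J}\mu[\sigma_i],\qquad V=\mathbb E\sum_{i\in J}\operatorname{Var}_\mu(\sigma_i).
$$

*Step 1: many tilted coordinates exceed $s$.* Given $z$, the function $\ln\pi[e^{-F_x+\kappa\langle u,\sigma\rangle}]$ is convex in $(x,u)$, and $(x,u)$ has mean $(z,0)$. By Jensen's inequality and (4),
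$$
\delta t^2M\le\mathbb E\mu\big[-F_x+\kappa\langle u,\sigma\rangle\big]\le-\tfrac14Q+2t\sqrt{\alpha MQ}+(2ts+\kappa)M .
$$
The second inequality uses $x_i\theta_i\le2t(\theta_i\sigma_i+s)$ and Cauchy–Schwarz. Since $2ts+\kappa\le\delta/2$,
$$
\tfrac12\delta t^2M+\tfrac14Q\le2t\sqrt{\alpha MQ}\le\tfrac14Q+4t^2\alpha M .
$$
Together with $\alpha\le1$, this gives $\alpha\ge\delta/8$ and $Q\le64t^2M$.

*Step 2: the gap is almost empty.* Let $\mu^{(i)}$ be $\mu$ with the factor $e^{x_i\theta_i+\kappa u_i\sigma_i}$ removed, renormalized. For $i\notin J$ this is $\mu$ itself. The random measure $\mu^{(i)}$ is independent of $z_i$, so
$$
\mathbb E\sum_{i\in J}\mu^{(i)}[\theta_i^2]=\frac p{1-p}\,\mathbb E\sum_{i\notin J}\mu[\theta_i^2]\le2pQ .\tag{6}
$$
Let $\epsilon_i=\mu^{(i)}(|\theta_i|>s/2)$. Markov's inequality gives
$$
\mathbb E\sum_{i\in J}\epsilon_i\le 8pQ/s^2\le2^{15}pt^4M/\delta^2\le\eta M/4 .
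$$
The removed factor is at least $e^{-ts}$ on $\{|\theta_i|\le s/2\}$ and at most $e^{3ts+\kappa}$ on the gap. The ratio of these bounds is less than $2$. So the $\mu$-probability that $\theta_i$ lies in the gap is at most $2\epsilon_i/(2\epsilon_i+1-\epsilon_i)\le2\epsilon_i$. Hence $\mathbb E\mu[T]\le\eta M/2$.

*Step 3: many coordinates are undecided.* Put $w_i=2z_i-x_i\in[0,2t]$. For smooth $g$, integration by parts gives
$$
\mathbb E_{x_i}[w_ig'(x_i)]=\mathbb E_{x_i}g(x_i)-g(0).
$$
Apply this to $g=\mu[\sigma_i]$, for which $g(0)\le2\epsilon_i$. Apply it also to $g=\mu[\theta_i]$, for which $|g(0)|\le2\mu^{(i)}[|\theta_i|]$. Using (6), we obtain
$$
\mathbb E\sum_{i\in J}w_i\operatorname{Cov}_\mu(\theta_i,\sigma_i)\ge\alpha M-\tfrac12\eta M\ge\frac{\delta M}{16},
$$
$$
\mathbb E\sum_{i\in J}w_i\operatorname{Var}_\mu(\theta_i)\le\sqrt{MQ}+2\sqrt{2pMQ}\le24tM .
$$
Cauchy–Schwarz now yields $(\delta M/16)^2\le24tM\cdot2tV$. Since $\kappa=\delta^2/(38400t^2)$, it follows that $\kappa V/3\ge4\eta M$.

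The left side of (5) therefore has expectation at least $2\eta M=\eta\,\mathbb E[M+\#J]$. So some realization of $(z,x)$ satisfies (5) with $m=M+\#J$. As $m/\ln m$ increases for $m\ge3$, Lemma 2 applies. ∎

**Summary.** A prior is hard to compute if some tilt leaves many coordinates undecided across an almost empty gap. Such a tilt exists whenever $\Lambda$ is large on sparse random vectors.

## 4 Lower Bounds for High-Dimensional Prediction

### 4.1 Arbitrary Priors

**Theorem 4 (Every near-minimax prior is hard).** Let $\lambda\ge1$ satisfy $C\lambda^9\le\min\{k/\ln k,\ d/k\}$. Every prior with $\mathrm{REG}(\pi)\le\lambda k$ has
$$
\ln N(\pi)\ge c\,k/\lambda^9 .
$$

*Proof.* Take $t=8\lambda$ and $M=\lfloor k/t\rfloor$. Independently for each $i$, let $z_i=t$ with probability $M/d$ and $z_i=0$ otherwise. Let $J$ be the support of $z$. In (3), choose $\theta$ equal to $t$ on $\min\{\#J,M\}$ coordinates of $J$ and zero elsewhere.

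We have $\mathbb E\min\{\#J,M\}\ge M-\sqrt M/2\ge M/2$ and $\lambda k\le t^2M/4$. Therefore
$$
\mathbb E\Lambda(z)\ge\tfrac38t^2M-\lambda k\ge\tfrac18t^2M .
$$
Apply Lemma 3 with $\delta=1/8$. Here $\eta^2$ is a constant multiple of $\lambda^{-8}$, and $\eta^2M$ is of order $k/\lambda^9$. The other two hypotheses hold when $C$ is large. ∎

### 4.2 Exchangeable Priors

A prior is *exchangeable* if it is invariant under permutations of the coordinates. This covers the ST prior and every prior whose coordinates are i.i.d. given hyperparameters.

For such priors we obtain the sharp exponent. We do not know how large the prior makes its nonzero coordinates, so we use a tilt with several levels that sorts the coordinates by size.

**Theorem 5 (Sharp lower bound).** For every $\varepsilon\in(0,1/3)$ there is a constant $C_\varepsilon$ with the following property. Let $k\ge C_\varepsilon$, $d\ge k^{C_\varepsilon}$ and $k\le R\le k^{4/3-\varepsilon}$. Every exchangeable prior with $\mathrm{REG}(\pi)\le R$ has
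$$
\ln N(\pi)\ge k^{4-\varepsilon}/R^3 .
$$

*Proof.* Throughout, $k$ is large in terms of $\varepsilon$. Define scales and levels by
$$
s_\ell=\frac k{4R}\,k^{(\ell-1)\varepsilon/8},\qquad t_0=0,\qquad t_\ell=t_{\ell-1}+\frac1{s_\ell}\qquad(1\le\ell\le r),
$$
where $r$ is the last index with $s_r\le1$. Then
$$
r\le4/\varepsilon,\qquad s_1\ge k^{-1/3},\qquad s_r>k^{-\varepsilon/8},\qquad t_r\le2t_1=8R/k .
$$
Put $\delta=k^{-2r-4}$ and $M=\lceil k^{10}\delta^{-8}\rceil$. Choose $C_\varepsilon$ so that $d\ge M^4$.

*Step 1: choosing the tilt.* Let $M_1,\dots,M_r$ sum to $M$, with $M_{\ell+1}=M_\ell/k^2$. Independently for each $i$, let $x_i=t_\ell$ with probability $M_\ell/d$, and $x_i=0$ with the remaining probability.

Suppose first that $\mathbb E\Lambda(2x)\ge\delta k^2M$. Lemma 3 applies with $z=2x$ and $t=k$, and $\eta^2M\ge2^{-66}k^2$. It gives $\ln N(\pi)\ge k$, which suffices.

So assume $\mathbb E\Lambda(2x)<\delta k^2M$. By (4), Jensen's inequality, and (3) with $\theta=0$,
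$$
\tfrac14\mu_x[|\theta|^2]\le\mu_x[\langle x,\theta\rangle]-\Lambda(x)\le\Lambda(2x)-2\Lambda(x)\le\Lambda(2x)+2R .
$$
Let $S_\ell=\{i:x_i=t_\ell\}$ for $0\le\ell\le r$. By the Markov and Chebyshev inequalities, we can fix $x$ such that
$$
\mu_x[|\theta|^2]\le10\delta k^2M,\qquad M_\ell/2\le\#S_\ell\le2M_\ell\quad(1\le\ell\le r).
$$
Since $\#S_r\ge Mk^{2-2r}/4$, the event $\Omega=\{|\theta|^2\le s_1^2\,\#S_r/2\}$ has $\mu_x(\Omega)\ge1/2$. On $\Omega$, at least half the coordinates of every block $S_\ell$ satisfy $|\theta_j|\le s_1$.

Let $\rho=\mu_x(\cdot\mid\Omega)$. Define the *mass* of block $\ell$ as $W_\ell=\rho[\sum_{i\in S_\ell}\max\{\theta_i,0\}]$. From now on, let $\ell\in\{1,\dots,r\}$ maximize $W_\ell$, and write $W=W_\ell$, $J=S_\ell$ and $s=s_\ell$.

In (3), take $\theta$ equal to $k/\#S_1$ on $S_1$ and zero elsewhere. This gives $\Lambda(x)\ge3R-1$, and so $\ln\pi[\mathbf 1_\Omega e^{-F_x}]\ge2R$. By (4),
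$$
rt_rW\ge\rho[\langle x,\theta\rangle]\ge2R+\tfrac14\rho[|\theta|^2].
$$
Consequently,
$$
W\ge\frac k{4r},\qquad \rho[|\theta|^2]\le4rt_rW .\tag{7}
$$

*Step 2: the levels sort coordinates by size.* Let $\ell'=\ell\pm1$, $i\in S_\ell$ and $j\in S_{\ell'}$. Swapping $\theta_i$ and $\theta_j$ preserves $\pi$, $|\theta|$ and $\Omega$. So for any $\varphi\ge0$,
$$
\rho\big[\varphi(\theta_i)\mathbf 1\{|\theta_j|\le s_1\}\big]=\rho\big[\varphi(\theta_j)\mathbf 1\{|\theta_i|\le s_1\}\,e^{(t_\ell-t_{\ell'})(\theta_j-\theta_i)}\big].
$$
Sum over $i$ and $j$, and use $|t_\ell-t_{\ell'}|\,s_1\le1$. We obtain
$$
\rho\Big[\sum_{i\in S_\ell}\varphi(\theta_i)\Big]\le6\,\frac{\#S_\ell}{\#S_{\ell'}}\,\rho\Big[\sum_{j\in S_{\ell'}}\varphi(\theta_j)e^{(t_\ell-t_{\ell'})\theta_j}\Big].\tag{8}
$$

Take $\ell'=\ell-1$ and $\varphi(y)=y\mathbf 1\{0<y\le2s\}$. The part of $W$ coming from values in $(0,2s]$ is then at most
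$$
6e^2\frac{\#S_\ell}{\#S_{\ell-1}}W_{\ell-1}\le\frac{200W}{k^2}.\tag{9}
$$
For $\ell\ge2$ this follows from $W_{\ell-1}\le W$. For $\ell=1$, the definition of $\Omega$ gives $W_0\le\sqrt{M\,\#S_0}$. Since $\#S_0\ge M^4/2$, the left side is then $O(M^{-1/2})$.

Next define
$$
a=s_{\ell+1}\ln(100k^2)\ \text{ if }\ell<r,\qquad a=16rt_r\ \text{ if }\ell=r .
$$
The part of $W$ coming from values above $a$ is at most $W/4$. For $\ell<r$, use (8) with $\ell'=\ell+1$ and $\varphi(y)=y\mathbf 1\{y>a\}$. For $\ell=r$, this part is at most $\rho[|\theta|^2]/a$, and (7) applies. In both cases the definitions give
$$
a\le k^{1/2}s,\qquad s^4/a\ge k^{-2\varepsilon/3}(k/R)^3 .\tag{10}
$$

Thus at least half of $W$ comes from values in $(2s,a]$. With $Y=\sum_{i\in J}\sigma_i$, we conclude from (7), (9) and (10) that
$$
\rho[Y]\ge\frac W{2a}\ge4,\qquad \rho[T]\le\frac{400W}{sk^2}\le800k^{-3/2}\rho[Y]\le\frac\kappa{400}\rho[Y].
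$$

*Step 3: applying Lemma 2.* On $\Omega$ we have $Y\le\#J/2\le M$. The variable $Y-100T/\kappa$ has $\rho$-mean at least $\frac34\rho[Y]$, so it is at least $\frac12\rho[Y]$ with probability at least $1/M$. Hence there is an integer $m\in[\rho[Y]/2,\ \#J/2]$ such that
$$
E=\Omega\cap\{Y=m,\ T\le\kappa m/100\}
$$
has $\mu_x(E)\ge1/(2M^2)$.

The measure $\mu_x(\cdot\mid E)$ is invariant under permutations of $J$, and a swap changes $\langle u,\sigma\rangle$ by at most $2$. So the numbers $\mu_{x,u}[\sigma_i]$ are within a factor $e^{2\kappa}$ of each other. They sum to $m\le\#J/2$, and so each is at most $2/3$. The variances in (5) therefore sum to at least $m/3$.

It follows that (5) holds with $\eta=\kappa/15$, because $\frac19-\frac1{25}\ge\frac1{15}$. By (7) and (10),
$$
\eta^2m\ge c\,s^4W/a\ge100\,k^{4-\varepsilon}/R^3\ge k^{2\varepsilon}.
$$
This exceeds $C_0\ln(2M^3)$, and Lemma 2 finishes the proof. ∎

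## 5 A Prior That Attains the Trade-off

Let $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$ and fix an integer $m\ge1$. Put $b=k/m$ and $\theta(v)=b\sum_{j=1}^mv_j$ for $v\in\mathcal A^m$. The *$m$-atom prior* $\pi_m$ is the law of $\theta(v)$ for uniform $v$. It is exchangeable, and it comes from Maurey's empirical method (Pisier, 1981).

Its posterior is the image of the measure $\mu\propto e^{-U}$ on $\mathcal A^m$, where $U(v)=F(\theta(v))$. We show that the cost of computing it is governed by
$$
\Delta=mb^4=k^4/m^3 .
$$

### 5.1 Lemmas on the Gibbs Sampler

For a law $\rho$ on $\mathcal A^m$ and $V\sim\rho$, write $\rho_j$ and $\mu_j$ for the conditional laws of coordinate $j$ under $\rho$ and $\mu$, given the other coordinates of $V$.

**Lemma 6 (Entropy inequality with defect).** For every $\rho$,
$$
\mathrm{KL}(\rho\|\mu)\le2\sum_{j=1}^m\mathbb E\,\mathrm{KL}(\rho_j\|\mu_j)+\Delta .
$$

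*Proof.* Couple $V\sim\rho$ and $W\sim\mu$ one coordinate at a time. Given $\mathcal P_j=(V_{<j},W_{<j})$, draw $(V_j,W_j)$ from a maximal coupling of the next-coordinate laws $\rho(\cdot\mid V_{<j})$ and $\mu(\cdot\mid W_{<j})$.

Let $\mathcal G_j=(\mathcal P_j,V_{>j})$. The law of $V_j$ given $\mathcal G_j$ is $\rho_j$. Let $q_j$ be the law of $W_j$ given $\mathcal G_j$.

Given $\mathcal P_j$ and $V_j$, the variables $W_j$ and $V_{>j}$ are independent. Data processing gives $I(W_j;V_{>j}\mid\mathcal P_j)\le I(V_j;V_{>j}\mid\mathcal P_j)$. With $H$ denoting Shannon entropy, it follows that
$$
H(W)-H(V)=\sum_j\big[H(W_j\mid\mathcal P_j)-H(V_j\mid\mathcal P_j)\big]\le\sum_j\big[H(W_j\mid\mathcal G_j)-H(V_j\mid\mathcal G_j)\big].
$$
Let $V^j$ be $V$ with $V_j$ replaced by $W_j$. Convexity and then smoothness give
$$
U(V)-U(W)\le\sum_jb\,\langle\nabla F(\theta(V)),V_j-W_j\rangle\le\sum_j\big[U(V)-U(V^j)+2b^2\mathbf 1\{V_j\ne W_j\}\big].
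$$
Now $\mathrm{KL}(\rho\|\mu)=\mathbb E[U(V)-U(W)]+H(W)-H(V)$. Adding the two bounds therefore gives
$$
\mathrm{KL}(\rho\|\mu)\le\sum_j\Big\{\mathbb E\,\mathrm{KL}(\rho_j\|\mu_j)-\mathbb E\,\mathrm{KL}(q_j\|\mu_j)+2b^2\Pr(V_j\ne W_j)\Big\}.
$$
The coupling is maximal and total variation is convex, so
$$
\Pr(V_j\ne W_j)\le\mathbb E\,\mathrm{TV}(\rho_j,q_j)\le\mathbb E\,\mathrm{TV}(\rho_j,\mu_j)+\mathbb E\,\mathrm{TV}(q_j,\mu_j).
$$
Pinsker's inequality gives $2b^2\,\mathrm{TV}\le2\,\mathrm{TV}^2+b^4/2\le\mathrm{KL}+b^4/2$. Apply this to both terms. The divergences involving $q_j$ cancel, and the claim follows. ∎

A *Gibbs update* resamples one coordinate from its conditional law under $\mu$, using $2d$ queries. When $\Delta$ is large, Lemma 6 does not give rapid mixing. It does give a pointwise bound on the law of the chain, and this will be enough.

**Lemma 7 (Bounded density).** There is a $\mu$-preserving Markov kernel $Q$, made of $\mathrm{poly}(m,k)$ Gibbs updates, such that $Q(v,\cdot)\le K\mu$ for all $v$, where $K=3e^{2\Delta+2}$.

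*Proof.* The remainder $D(\theta)=F(\theta)-F(0)-\langle\nabla F(0),\theta\rangle$ lies in $[0,k^2/2]$ on the ball. Let $p(a)\propto e^{-b\langle\nabla F(0),a\rangle}$ on $\mathcal A$. Every $\mu_j$ is at most $e^{k^2/2}p$, and $p^{\otimes m}\le e^{k^2/2}\mu$. So after one sweep through all coordinates, from any start, the law of the chain is at most $e^{mk^2}\mu$. Further updates preserve this bound.

Updating coordinate $j$ reduces $\mathrm{KL}(\rho\|\mu)$ by exactly $\mathbb E\,\mathrm{KL}(\rho_j\|\mu_j)$. By convexity and Lemma 6, updating a random coordinate turns a divergence $y$ into at most $y-(y-\Delta)/(2m)$.

Let $P$ consist of one sweep followed by $\lceil2m\ln(2mk^2)\rceil$ random updates. Every row $\rho=P(v,\cdot)$ then satisfies $\mathrm{KL}(\rho\|\mu)\le\Delta+\frac12$. The negative part of $\ln(\rho/\mu)$ has $\rho$-mean at most $1/e$, so the positive part has mean at most $\Delta+1$. By Markov's inequality we can write $P=P'+P''$ with nonnegative entries, where $P'(v,\cdot)\le e^{2\Delta+2}\mu$ and the rows of $P''$ sum to at most $1/2$.

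For $t=\lceil2mk^2\rceil$, take
$$
Q=P^{t+1}=\sum_{i=0}^{t-1}(P'')^iP'P^{t-i}+(P'')^tP .
$$
Each row is at most $(2e^{2\Delta+2}+2^{-t}e^{mk^2})\mu\le K\mu$. ∎

### 5.2 Regret and Cost of the $m$-Atom Prior

**Theorem 8 (Matching upper bound).** For all $m\ge1$,
$$
\mathrm{REG}(\pi_m)\le m\ln(2d)+\frac{k^2}{2m}.
$$
Both sampling and evaluation can be solved for $\pi_m$ with $d\cdot\mathrm{poly}(m,k)\cdot\exp(4k^4/m^3)$ queries and arithmetic operations.

*Proof.* For a law $p$ on $\mathcal A$, write $\bar\theta(p)=k\sum_ap(a)a$. Every point of the ball has this form. Under $p^{\otimes m}$, the vector $\theta(v)$ has mean $\bar\theta(p)$ and total variance at most $k^2/m$. So for any law $q$ on $\mathcal A$ and any $f$ with $L'$-Lipschitz gradient, (4) gives
$$
-\ln q^{\otimes m}\big[e^{-f(\theta(v))}\big]\le f(\bar\theta(p))+\frac{L'k^2}{2m}+m\,\mathrm{KL}(p\|q).\tag{11}
$$
Taking $f=F$ and $q$ uniform proves the regret bound.

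For the computation we use sequential Monte Carlo. Let $r=\lceil k^2\rceil$, and let $D$ be the remainder from Lemma 7. For $0\le\ell\le r$, the loss $F-(1-\ell/r)D$ is convex with a $1$-Lipschitz gradient. Let $\mu^\ell$, $Z_\ell$ and $Q_\ell$ be its posterior on $\mathcal A^m$, its normalizing constant, and its kernel from Lemma 7. The measure $\mu^0$ is an explicit product, and $Z_0$ is explicit. Put $g=e^{-D/r}\in[1/2,1]$.

Start with $\hat Z_0=Z_0$ and $S=\lceil400K^2r\rceil$ independent particles from $\mu^0$. Let $\xi_\ell$ be the empirical measure of generation $\ell$, and set $\hat Z_{\ell+1}=\hat Z_\ell\,\xi_\ell[g]$. Each of the $S$ particles of the next generation independently chooses a parent with probability proportional to $g$, and then moves by $Q_{\ell+1}$. The total cost is as stated.

Put $\omega_\ell=\hat Z_\ell/Z_\ell$ and $\Gamma_\ell\varphi=g\cdot(Q_{\ell+1}\varphi)/\mu^\ell[g]$. For $\varphi\ge0$,
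$$
\mathbb E\big[\omega_{\ell+1}\xi_{\ell+1}[\varphi]\ \big|\ \xi_0,\dots,\xi_\ell\big]=\omega_\ell\,\xi_\ell[\Gamma_\ell\varphi],
$$
$$
\mu^\ell[\Gamma_\ell\varphi]=\mu^{\ell+1}[\varphi],\qquad \Gamma_\ell\varphi\le2K\mu^{\ell+1}[\varphi].
$$
The first two relations imply $\mathbb E[\omega_r\xi_r[\varphi]]=\mu[\varphi]$.

Fix $j\le r$, and put $h_j=1$ and $h_\ell=\Gamma_\ell h_{\ell+1}$ for $\ell<j$. Then $\mu^\ell[h_\ell]=1$ and $h_\ell\le2K$. The sequence $\omega_\ell\xi_\ell[h_\ell]$ is a martingale of mean one that ends at $\omega_j$. Since $\omega_\ell$ is determined by earlier generations, step $\ell$ has conditional variance at most $4K^2\omega_\ell^2/S$. Step $j$ has conditional variance zero. Hence
$$
\mathbb E\omega_j^2\le1+\frac{4K^2}S\sum_{\ell<j}\mathbb E\omega_\ell^2 .
$$
By induction, $\mathbb E\omega_r^2\le(1+4K^2/S)^r\le e^{0.01}$, and so $\mathbb E|\omega_r-1|\le1/6$.

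By Markov's inequality, $-\ln\hat Z_r$ solves the evaluation task. For $0\le\varphi\le1$ we also have $|\mathbb E\xi_r[\varphi]-\mu[\varphi]|\le\mathbb E|\omega_r-1|$. Thus any one particle of the last generation solves the sampling task. ∎

## 6 Implications and Discussions

### 6.1 The Trade-off between Regret and Computation

**Corollary 9.** Fix $B$ and $L$, and let $n\to\infty$ with $\ln d=n^{o(1)}$.

1. If $d/\sqrt n\to\infty$, every prior with regret of order (2), including the ST prior, has
$$\ln N(\pi)=\Omega\big(\sqrt n/\ln^{9/2}(d/\sqrt n)\big).$$
2. If $d\ge n$, every prior with $N(\pi)\le\mathrm{poly}(n,d)$ has regret at least $n^{5/9-o(1)}$.
3. If $d=n^{\omega(1)}$ and $1/2<\beta<2/3$, then
$$
\min\big\{\ln N(\pi):\ \pi\text{ exchangeable},\ \mathrm{REG}(\pi)\le n^\beta\big\}=n^{2-3\beta+o(1)} .
$$
The least regret of an exchangeable prior of polynomial cost is $n^{2/3+o(1)}$.

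*Proof.* Recall that $k$ is proportional to $\sqrt n$. Parts 1 and 2 follow from Theorem 4, with $\lambda=\Theta(\sqrt{\ln(d/k)})$ and $\lambda=k^{1/9-\varepsilon}$ respectively. The lower bounds in part 3 follow from Theorem 5. For the upper bounds, apply Theorem 8 with $m=\lfloor n^\beta/(2\ln 2d)\rfloor$ and with $m=\lceil k^{4/3}\rceil$. ∎

For $d\ge n$, part 1 is sharp up to logarithmic factors. The prior $\pi_m$ with $m=\lceil k/\sqrt{2\ln2d}\,\rceil$ attains the minimax rate, and listing its support takes $\exp(O(\sqrt{n\ln d}))$ queries. At the minimax rate, no prior does substantially better than this enumeration.

### 6.2 Gap between Bayesian and Non-Bayesian Predictors

The hardness is specific to Bayesian prediction. Appendix A gives a mean-field predictor with regret at most $B\sqrt{2Ln\ln2d}+\ln2d$ that solves one convex program per round.

Miyaguchi and Yamanishi (2018) showed that, under an $\ell_1$-penalty, the Bayesian minimax regret strictly exceeds the unrestricted one. Their bound (2) shows that over $\ell_1$-balls the Bayesian restriction costs at most a factor of two. Under a polynomial budget, it costs a power of $n$.

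### 6.3 Comparison to Log-Concave Priors

A log-concave prior gives a log-concave posterior, for which efficient samplers exist (Lovász and Vempala, 2006). Apply (4) with $\rho$ a translate of the Laplace prior of rate $\lambda$. This bounds its regret by $\lambda k+d/\lambda^2$, which equals $2k(d/k)^{1/3}$ at $\lambda=(d/k)^{1/3}$. This explains the condition on $d/k$ in Theorem 4.

Castillo, Schmidt-Hieber and van der Vaart (2015) showed that the Laplace posterior contracts suboptimally in sparse problems. Theorem 4 gives a loss in regret for every tractable prior.

### 6.4 Comparison to Results on Posterior Sampling

Efficient samplers for sparse regression posteriors are known under conditions on the design and the data (Yang, Wainwright and Jordan, 2016; Montanari and Wu, 2024; Kumar, Sarkar, Tian and Zhu, 2026). For $\ell_1$-controlled neural networks, McDonald and Barron (2024) obtain rapid sampling with a continuous prior and describe regret bounds for a discrete one. They report that they could not obtain both at once. Our results show that a conflict of this kind is unavoidable at the minimax rate for general convex smooth losses.

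Ge, Lee and Risteski (2018) and He and Zhang (2025) prove exponential query lower bounds by hiding a well in a nonconvex potential, and Lemma 1 uses the same principle. Gupta et al. (2024) construct a prior whose posterior is cryptographically hard. In those results the adversary designs the source of nonconvexity. Here the learner chooses the prior, and the adversary may only add a convex loss.

Several of our tools have earlier sources. Removing one coordinate in Lemma 3 is the cavity method of statistical physics. The sequential coupling in Lemma 6 goes back to Marton (1986), and Gozlan, Roberto, Samson and Tetali (2014) use such couplings to prove entropy inequalities on product graphs. Chen, Ren and Wang (2022) prove an entropy bound with an additive defect for convex mean-field diffusions. The variance calculation in Theorem 8 is of the type given by Cérou, Del Moral and Guyader (2011).

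## 7 Conclusion

Over high-dimensional $\ell_1$-balls, a predictor for convex smooth losses cannot be Bayesian, minimax and efficient all at once. For exchangeable priors, regret $R$ between $n^{1/2}$ and $n^{2/3}$ costs $\exp(n^{2+o(1)}/R^3)$ queries, and the $m$-atom prior attains this cost.

**Limitation and future work.** The sharp exponent is proved only for exchangeable priors, and only when $d$ exceeds a large power of $n$. For arbitrary priors of polynomial cost, we place the best regret between $n^{5/9-o(1)}$ and $n^{2/3+o(1)}$. The hard instances are general log-concave location models accessed through queries. The lower bounds therefore leave open the cost for a specific family such as logistic regression.

## Appendix A: An Efficient Non-Bayesian Predictor

This benchmark combines standard ideas: entropic regularization (Kivinen and Warmuth, 1997) and online variational inference (Chérief-Abdellatif, Alquier and Khan, 2019). We include the proof because it needs no bound on the gradients.

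**Proposition 10.** For every admissible model there is a sequential predictor with regret at most $k\sqrt{2\ln2d}+\ln2d$. Its cumulative loss at any time can be computed to accuracy $\epsilon$ with $O(1+k^2\ln(2d)/\epsilon)$ gradient evaluations.

*Proof.* Let $m=\lceil k/\sqrt{2\ln2d}\,\rceil$, and let $p_0$ be uniform on $\mathcal A$. Define
$$
\Phi_t(p)=\sum_{i\le t}f_{X_i}(\bar\theta(p))+m\,\mathrm{KL}(p\|p_0),
$$
with minimizer $p_t$ and minimum $\Phi_t^*$. Assign to the outcome $X_t$ the loss
$$
\ell_t=\Phi_t^*-\Phi_{t-1}^*+\frac{k^2}{2mn}.
$$
Convexity and the optimality of $p_{t-1}$ give $\Phi_{t-1}(p)\ge\Phi_{t-1}^*+m\,\mathrm{KL}(p\|p_{t-1})$. By (11) with $L'=1/n$,
$$
\ell_t\ge f_{X_t}(\bar\theta(p_t))+m\,\mathrm{KL}(p_t\|p_{t-1})+\frac{k^2}{2mn}\ge-\ln p_{t-1}^{\otimes m}\big[e^{-f_{X_t}(\theta(v))}\big].
$$
The law $p_{t-1}$ depends only on the past. So $e^{-\ell_t}$ is a sub-probability density in $X_t$, and the predictor is valid.

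Its total loss is $\Phi_n^*+k^2/(2m)$. This is at most $F(\theta)+m\ln2d+k^2/(2m)$ for every $\theta$ in the ball, which gives the regret bound.

Finally, by Pinsker's inequality, the first term of $\Phi_t$ is $k^2$-smooth relative to the entropy. The entropic proximal gradient method therefore has error at most $k^2\ln(2d)/j$ after $j$ steps (Bauschke, Bolte and Teboulle, 2017). ∎
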